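\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{propo}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{assum}{Assumption}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{Safe Unit-Vector Sliding Mode Control in Position: A 3/7 Law for the Worst-Case Gain over Convex Sets in Dimension Three and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much gain keeps the position of a perturbed double integrator safe while it reaches a manifold $\dot x=v(x)$. Let $d$ bound the matched disturbance, $V$ the initial speed and $b$ the tolerated distance to the safe set, with $\Lambda=V^2/(db)$ large. One feedback must serve all initial states that an acceleration of size $d$ can keep in the set. For every closed convex set, an explicit $v$ makes unit-vector control safe with gain $8d\Lambda^{3/7}$, whereas the known sufficient gain is of order $d\Lambda$. In a slab of dimension at least three, no field whose motions the actuator can safely execute admits a constant gain of smaller order. We then allow any static monotone velocity loop without feedforward, chosen before the safe set, and any reference of speed at most $2V$. The worst-case input bound over convex sets is then of order $d\Lambda^{1/3}$ in dimension at least four, and the same up to a logarithmic factor in dimension three. A controller free of this structure needs only $3d$.
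\end{abstract}

\begin{IEEEkeywords}
Sliding mode control, safety control, input saturation, fundamental limitations
\end{IEEEkeywords}

\section{INTRODUCTION}

A common way to make a mechanical system safe is to solve the problem for a simple integrator, usually with a Control Barrier Function (CBF) \cite{Ames}, and let an inner loop track the resulting velocity field $v$ \cite{Molnar,Cohen}. Sliding Mode Control (SMC) is an attractive inner loop because it reproduces $v$ exactly despite matched disturbances \cite{Guldner}. Gomez and Cruz-Ancona \cite{GC} showed that a safe $v$ yields a safe sliding domain for the double integrator, and gave a gain that also protects the reaching phase.

That gain grows like the squared initial velocity error divided by the clearance. Two questions are left open in \cite{GC}: (i) the gain is observed to be conservative, but it is not known by how much; and (ii) input saturation is not treated. Other recent designs constrain the second-order dynamics directly \cite{Alyaseen,Amani} or filter an SMC input \cite{Syntakas,Sawarkar}. These works give sufficient conditions. We know of no bound on what the \emph{best possible} field $v$ can achieve, and hence on what is lost by designing safety for the simple integrator.

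In this note, we answer this for the system
\begin{equation}
\label{ec:sys}
\ddot x=u+\delta(t),\qquad \|u\|\le K,\quad \|\delta(t)\|\le d,
\end{equation}
where $x\in\R^n$, $n\ge2$, $d>0$, and $\delta$ is measurable and unknown. Input matrix uncertainty is treated in Corollary \ref{cor:matrix}. A feedback is a Borel function $u(x,\dot x)$. Its solutions are those of $\ddot x\in\mathcal F[u](x,\dot x)+\{\delta:\|\delta\|\le d\}$, where $\mathcal F$ is the Filippov regularization \cite{Filippov}. The controller of \cite{GC} has the form
\begin{equation}
\label{ec:smc}
u=-k(x,\dot x)\frac{\sigma}{\|\sigma\|},\qquad \sigma=\dot x-v(x).
\end{equation}

Fix a nonempty closed set $\C\subset\R^n$, a speed $V>0$ and a margin $b>0$, and put
\begin{equation*}
\C_b:=\{x:\dist(x,\C)\le b\},\qquad \Lambda:=\frac{V^2}{d\,b}.
\end{equation*}

\begin{defi}
A state $(x_0,\dot x_0)$ with $\|\dot x_0\|\le V$ is \emph{recoverable} if it is the initial state of a curve $\bar x:[0,\infty)\to\C$ with $d$-Lipschitz velocity. The set of recoverable states is $\X_0$. A feedback is \emph{safe} if all its solutions starting in $\X_0$ satisfy $x(t)\in\C_b$ for all $t\ge0$.
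\end{defi}

Recoverable states are cheap to protect. The integral sliding mode law \cite{UtkinShi} $u=\ddot{\bar x}-2d(\dot x-\dot{\bar x})/\|\dot x-\dot{\bar x}\|$ enforces $x=\bar x$ with $K=3d$, whatever $\Lambda$ is. Any growth of $K/d$ with $\Lambda$ is therefore due to the structure of the controller.

\begin{defi}
A locally Lipschitz field $v:\R^n\to\R^n$ is \emph{executable} if every solution of $\dot x=v(x)$ starting in $\C_b$ stays in $\C_b$ and has $\|\ddot x\|\le K$ almost everywhere.
\end{defi}

This is necessary for the plant to slide safely on $\sigma=0$ from every position in $\C_b$. Our results for large $\Lambda$ are as follows.
\begin{itemize}
\item For \eqref{ec:smc} with constant gain and the best executable field, the worst convex set requires $K$ of order $d\Lambda^{3/7}$ when $n\ge3$ (Theorems \ref{theo:upper} and \ref{theo:lower}).
\item Over arbitrary closed sets, the order is $d\Lambda^{1/2}$ (Proposition \ref{propo:nonconvex}).
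\item For the best static monotone velocity loop, fixed before the set, and the best reference of speed at most $2V$, the worst convex set requires order $d\Lambda^{1/3}$ when $n\ge4$. For $n=3$ this holds up to a logarithmic factor (Theorem \ref{theo:loops}).
\end{itemize}

Section \ref{sec:main} contains these results, Section \ref{sec:example} an example, and Section \ref{sec:conclusion} the questions that remain. The letters $c,C,c_n$ denote positive constants depending only on $n$, and $|A|$ is the Lebesgue measure of $A$.

The constructions leave a given task field $v_0:\C\to\R^n$ unchanged inside $\C$. With $\alpha:=K/(16V)$, we ask the following of it.

\begin{assum}
\label{ass:cbf}
The set $\C$ is convex, $v_0$ is $\alpha$-Lipschitz, $\|v_0\|\le V$, and $x+v_0(x)/\alpha\in\C$ for all $x\in\C$.
\end{assum}

\begin{assum}
\label{ass:face}
For each $x\in\C$ there is $a\in\R^n$ such that $x+ta\in\C$ for all small $|t|$ and $\|v_0(x)-a\|\le\sqrt{Kb}/8$.
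\end{assum}

The last condition in Assumption \ref{ass:cbf} is the CBF inequality for every supporting half-space of $\C$. Assumption \ref{ass:face} is void at interior points. For convex $\C$, both hold for $v_0=0$, for constant cruising at speed $V$ along an infinite straight corridor, and for $\alpha(x_{goal}-x)$, $x_{goal}\in\C$, saturated at speed $\min\{V,\sqrt{Kb}/8\}$. The lower bounds use neither assumption.

\section{Least gain for robust safety in position}
\label{sec:main}

For convex $\C$, let $\Pi$ be the projection onto $\C$ and $r(x):=x-\Pi x$. Both maps are $1$-Lipschitz, $r$ is the gradient of $\frac12\|r\|^2$, and $r^T(q-\Pi x)\le0$ for all $q\in\C$. The positive results for convex sets use the field
\begin{equation}
\label{ec:v}
v(x)=v_0(\Pi x)-\lambda\, r(x),\qquad \lambda_1:=\lambda-\alpha>0.
\end{equation}

The following lemma removes from $\dot x$ a large but harmless component, which points at a moving target in $\C$. The device is related to the Lyapunov analysis of accelerated gradient flows \cite{Su,Krichene}.

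\begin{lem}
\label{lem:aim}
Let Assumption \ref{ass:cbf} hold and $v$ be given by \eqref{ec:v}. Let a trajectory start in $\X_0$ and satisfy $\ddot x=-g(t)\sigma+\delta$ on $[0,T]$, with $g\ge4\alpha$ continuous. Then there are absolutely continuous $\beta(t)\in[\alpha,2\alpha]$ and $e(t)\in\R^n$, with $\|e(0)\|\le d/(4\alpha)$, such that
\begin{align}
\dot e&=-(g-\beta)e-g\lambda_1r+\delta,\label{ec:e}\\
\tfrac{d}{dt}\tfrac12\|r\|^2&\le r^Te-\beta\|r\|^2.\label{ec:r}
\end{align}
If $g\equiv4\alpha$, then $\beta\equiv2\alpha$.
\end{lem}

\textit{Proof.}
Let $p:=\Pi x+v_0(\Pi x)/\alpha\in\C$, so that $v=\alpha(p-x)-\lambda_1r$. Define
\begin{align*}
\dot\beta&=\beta^2-g(\beta-\alpha), & \beta(0)&=2\alpha,\\
\dot q&=(g\alpha/\beta)(p-q), & q(0)&=\bar x(1/(2\alpha)),
\end{align*}
and $e:=\dot x-\beta(q-x)$. The interval $[\alpha,2\alpha]$ is invariant for $\beta$ since $g\ge4\alpha$, and $2\alpha$ is an equilibrium if $g\equiv4\alpha$. The point $q(t)$ is an average of $q(0)$ and past values of $p$, so it lies in $\C$. Taylor's formula for $\bar x$ gives $\|e(0)\|\le2\alpha\cdot\frac d2(2\alpha)^{-2}=d/(4\alpha)$. Next,
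\begin{equation*}
\tfrac{d}{dt}[\beta(q-x)]=(\beta-g)\beta(q-x)+g\alpha(p-x)-\beta\dot x.
\end{equation*}
Subtracting this from $\ddot x=-g\dot x+g\alpha(p-x)-g\lambda_1r+\delta$ gives \eqref{ec:e}. Finally, $r^T\dot x=r^Te+\beta r^T(q-\Pi x)-\beta\|r\|^2$, which gives \eqref{ec:r}. \IEEEQEDclosed

The negative results use mollifications $u_j$ of a bounded feedback $u$, with radii tending to zero, and the following standard fact \cite[\S7]{Filippov}.

\smallskip
\noindent(F) \emph{If $\ddot x_j=u_j(x_j,\dot x_j)+\delta_j$ on a fixed compact interval, with $\|\delta_j\|\le d$ and bounded initial states, then a subsequence converges in $C^1$ to a solution for $u$.}
\smallskip

Subsection \ref{sec:upper} gives a sufficient gain, Subsection \ref{sec:lower} a necessary one, and Subsection \ref{sec:loops} treats general velocity loops.

\subsection{Safe sliding mode control with saturation}
\label{sec:upper}

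\begin{theo}
\label{theo:upper}
Let Assumptions \ref{ass:cbf} and \ref{ass:face} hold, and let
\begin{equation}
\label{ec:gain}
8\,d\Lambda^{3/7}\le K\le d\Lambda.
\end{equation}
Then the field \eqref{ec:v} with $\lambda=\frac14\sqrt{K/b}$ is executable, and \eqref{ec:smc} with $k\equiv K$ is safe. Every solution from $\X_0$ satisfies $\sigma=0$ for all $t\ge5V/K$.
\end{theo}

\textit{Proof.}
Choose units of time and length such that $K=V=1$, and write $b=\theta^2$. Then $\alpha=\frac1{16}$ and $\lambda=\frac1{4\theta}$, and \eqref{ec:gain} reads $128d^{4/3}\le\theta^2\le1$. In particular,
\begin{equation}
\label{ec:norm}
d^2\le\frac{\theta^3}{1024},\qquad d\le\frac1{32},\qquad\lambda_1\ge\frac3{16\theta}.
\end{equation}
Let $\zeta:=\dot x-v_0(\Pi x)$ and $s:=\|\zeta\|$. Then $\sigma=\zeta+\lambda r$, $s(0)\le2$ and $r(x_0)=0$. We split the reaching phase in two.

1. \emph{Far from the manifold.} Let $t_1$ be the first time at which $s\le\theta/2$ or $\|r\|=b/2$. Before $t_1$ we have $\lambda\|r\|\le\theta/8\le s/4$. Hence $\frac34s\le\|\sigma\|\le\frac54s$, and the cosine of the angle between $\zeta$ and $\sigma$ is at least $\sqrt{15}/4$. Therefore
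\begin{equation*}
\dot s\le-\tfrac{\sqrt{15}}4+d+\alpha(s+1).
\end{equation*}
It follows that $s\le2$ and $\dot s\le-\frac12$ up to $t_1$, so $t_1\le4-\theta$. Lemma \ref{lem:aim} applies with $g=1/\|\sigma\|\ge\frac25$. Consider
\begin{equation*}
E:=\tfrac12\lambda_1\|r\|^2+\tfrac12s\|e\|^2,\qquad E(0)\le16d^2.
\end{equation*}
By \eqref{ec:e} and \eqref{ec:r},
\begin{equation*}
\dot E\le\lambda_1(1-sg)r^Te-\left(sg-s\beta-\tfrac{\dot s}2\right)\|e\|^2+sd\|e\|.
\end{equation*}
Here $sg\ge\frac45$ and $s\beta\le\frac14\le-\dot s/2$. Moreover,
\begin{equation*}
\lambda_1|1-sg|\,\|r\|\le\frac{\lambda^2\|r\|^2}{\|\sigma\|}\le\frac{\theta^2}{48s}.
\end{equation*}
Maximizing over $\|e\|$ yields
\begin{equation*}
\dot E\le\frac5{16}\left(\frac{\theta^2}{48s}+sd\right)^2\le\frac58\left(\frac{\theta^4}{2304s^2}+s^2d^2\right).
\end{equation*}
We integrate, using $\dot s\le-\frac12$, $s\in[\theta/2,2]$ and \eqref{ec:norm}:
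\begin{equation*}
E\le16d^2+\frac{5\theta^3}{4608}+\frac{10}3d^2<\frac{3\theta^3}{128}.
\end{equation*}
On the other hand, $\|r\|=b/2$ would give $E\ge3\theta^3/128$. Thus at time $t_1$ we have $\|r\|<b/2$, $s\le\theta/2$ and $\|\sigma\|\le5\theta/8$. This is also true if $t_1=0$.

2. \emph{Near the manifold.} Suppose that $\|r\|\le b$ and $\|\sigma\|\le3\theta/4$, so that $\|\dot x\|\le2$. Take $a$ from Assumption \ref{ass:face} at the point $\Pi x$. Then $r^Ta=0$, and so $r(x+ta)=r(x)$ for small $|t|$. Since $r$ is $1$-Lipschitz, at almost every such time
\begin{equation*}
\|\dot r\|\le\|\dot x-a\|\le\|\sigma\|+\lambda\|r\|+\tfrac\theta8\le\tfrac98\theta,
\end{equation*}
and consequently
\begin{equation}
\label{ec:vdot}
\left\|\tfrac d{dt}v(x)\right\|\le\alpha\|\dot x\|+\lambda\|\dot r\|\le\tfrac{13}{32}.
\end{equation}
Hence $\|\sigma\|$ decreases at rate at least $\frac12$ whenever it is nonzero. Also $r^Tv_0(\Pi x)\le0$ by Assumption \ref{ass:cbf}, so $\frac d{dt}\|r\|\le\|\sigma\|$. After $t_1$, therefore, $\|r\|$ grows by at most $(5\theta/8)^2<b/2$. The solution never leaves the region considered, and $\sigma=0$ for $t\ge t_1+5\theta/4$, in particular for $t\ge5$.

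Along $\dot x=v(x)$ in $\C_b$, $\|r\|$ is nonincreasing and \eqref{ec:vdot} holds. Thus $v$ is executable. \IEEEQEDclosed

Part 2 also shows that the portion of $\sigma=0$ over the interior of $\C_b$ is a safe sliding domain in the sense of \cite{GC}. The constant $8$ depends neither on $n$ nor on $\C$, which may have corners. Convexity cannot be dropped, as the next result shows.

\begin{propo}
\label{propo:nonconvex}
Let $\Lambda\ge1$. For every closed $\C$, control \eqref{ec:smc} with $v=0$ and $k\equiv K\ge d(1+\sqrt\Lambda)$ is safe. For $\C=\{\|x\|\ge2b\}$, every safe feedback has $K\ge d\sqrt\Lambda/8$.
\end{propo}

\textit{Proof.}
With $v=0$ the motion stops for good by time $T=V/(K-d)$. Until it stops, $\ddot x=-g\dot x+\delta$ with $g>0$. By variation of constants, $x(t)$ is within $dT^2/2$ of $x_0+\tau\dot x_0$ for some $\tau\in[0,T]$. That point is within $dT^2/2$ of $\bar x(\tau)\in\C$, and $dT^2\le b$.

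For the second claim, let $L=2b(1+\sqrt\Lambda)$. The states $x_0=(-L,\xi)$, $\dot x_0=(V,0)$, with $\xi\in\R^{n-1}$, are recoverable: accelerate away from the first axis at rate $d$. Suppose that $2KL<V^2$. Then each solution of $\ddot x=u_j$ from these states crosses $x_1=0$ transversally, within a time independent of $j$ and $\xi$. The first crossing point is continuous in $\xi$ and at uniformly bounded distance from $\xi$. By Brouwer's theorem it is the origin for some $\xi_j$, and the $\xi_j$ are bounded. Now (F) gives an unsafe solution. Hence $K\ge V^2/(2L)\ge d\sqrt\Lambda/8$. \IEEEQEDclosed

\subsection{Necessary gain}
\label{sec:lower}

Write $x=(z,y)$ and $\dot x=(w,\omega)$, with $z,w\in\R^{n-1}$. Let $\C$ be the slab $\{|y|\le b\}$, so that $\C_b=\{|y|\le2b\}$. We only need the initial states that move parallel to the walls,
\begin{equation*}
\X_\parallel:=\{|y|\le b,\ \omega=0,\ \|w\|\le V\}\subset\X_0.
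\end{equation*}
Put $W:=3\sqrt{Kb}$ and $L:=V^2/(100K)$. With $\mathbf e_1$ the first basis vector, define
\begin{align*}
Q&:=\{(z,w):\|z-L\mathbf e_1\|<L,\ \|w+\tfrac34V\mathbf e_1\|<\tfrac V4\},\\
B&:=\{(x,\dot x):(z,w)\in\overline Q,\ |y|\le2b,\ |\omega|\le W\}.
\end{align*}

The disturbance keeps creating reachable phase volume, which a safe feedback must contract. Volume counting of this kind is familiar from invariance entropy \cite{Colonius}. Here it is combined with a virial identity, which limits the amount of volume available for contraction.

\begin{lem}
\label{lem:volume}
Let a feedback with $\|u\|\le K$ keep in $\C_b$ all solutions from $\X_\parallel$. Let $\dv_{\dot x}u$ be its distributional divergence in the velocity.
\begin{enumerate}
\item If $\dv_{\dot x}u\ge-\mu$ for a locally finite measure $\mu\ge0$, then
\begin{equation*}
d\le CW\left(\frac KV+\frac{\mu(B)}{|B|}\right).
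\end{equation*}
\item Suppose that on a neighborhood of $B$ we have $\dv_{\dot x}u\ge-\Gamma$ and $|u_n|\le W\Gamma$, where $u_n$ is the last component of $u$, and $\Gamma\ge K/V$ is in $L^{3/2}$ and does not depend on $\omega$. Then
\begin{equation*}
d\le C\sqrt{bW}\,\frac1{|B|}\int_B\Gamma^{3/2}.
\end{equation*}
\end{enumerate}
\end{lem}

\textit{Proof.}
Fix $b'\in(2b,3b)$ close to $2b$, and let $B'$ be the box $B$ with $b'$ in place of $2b$. Let $U:=u_j$ and $f:=(\dot x,U)$, and let $f^\pm$ be $f$ with $\pm d$ added to its last component. Let $R$ be the set of states reached from $\{(z,w)\in Q,\ |y|<b,\ \omega=0\}$ by finite concatenations of orbits of $f^+$ and $f^-$ along which $(z,w)\in Q$. This set is $\sigma$-compact.

For large $j$ we have $R\subset B'$. Indeed, $\dot z_1<-V/2$ over $Q$, so these trajectories last at most $4L/V$. If the claim failed, (F) would give a solution from $\X_\parallel$ reaching $|y|\ge b'$ or $|\omega|\ge W$. The first case contradicts the hypothesis. So does the second, since with $\delta=0$ afterwards $y$ moves by at least $W^2/(2K)>4b$.

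Take $\chi\in C_c^\infty(Q)$ with $0\le\chi\le1$, $\int\chi^3\ge c|Q|$, $\|\nabla_z\chi\|\le C/L$ and $\|\nabla_w\chi\|\le C/V$. The negative part $D$ of $\dv(\chi^3f)$ satisfies
\begin{equation}
\label{ec:D}
D\le C\chi^2\left(K/V+(\dv_{\dot x}U)_-\right).
\end{equation}
Let $\psi$ be $\chi^3$ times a smooth function that is nonnegative on $R$, and let $\Phi_t$ be the flow of $f^+$ or $f^-$. For small $t>0$, we have $\Phi_t(R)\cap\{\psi\ne0\}\subset R$, so $\int_{\Phi_t(R)}\psi\le\int_R\psi$. Differentiating at $t=0$ gives
\begin{equation}
\label{ec:balance}
\int_R\dv(\psi f^\pm)\le0.
\end{equation}

First use $\psi=\frac12\chi^3(1\pm\tanh(\omega/\eta))$ with $f^\pm$, and add the two inequalities:
\begin{equation*}
d\int_R\chi^3\,\partial_\omega\tanh(\omega/\eta)\le\int_RD.
\end{equation*}
At every starting point, one of $f^\pm$ is transversal to $\{\omega=0\}$. Hence, for $(z,w)\in Q$ and $|y|<b$, the $\omega$-fiber of $R$ contains an interval with endpoint $0$. Letting $\eta\downarrow0$, Fatou's lemma gives
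\begin{equation}
\label{ec:creation}
c\,d\,b\,|Q|\le\int_RD.
\end{equation}
Part 1 follows from \eqref{ec:D}, \eqref{ec:creation}, $R\subset B'$ and $|B|=8bW|Q|$, on letting $j\to\infty$ and then $b'\to2b$.

Next use $\psi=\chi^3(1+y\omega/(3bW))$, which lies in $[0,2\chi^3]$ on $R$, and average \eqref{ec:balance} over the two signs:
\begin{equation}
\label{ec:virial}
\int_R\chi^3(\omega^2+yU_n)\le6bW\int_RD.
\end{equation}
Let $\Gamma_j$ be the mollification of $\Gamma$, and $J:=\int_R\chi^2\Gamma_j$. Under the hypotheses of part 2, $\int_RD\le CJ$ and $\int_R\chi^3|U_n|\le WJ$.

Let $\ell(z,y,w)$ be the measure of the $\omega$-fiber of $R$. The integral of $\omega^2$ over that fiber is at least $\ell^3/12$. So \eqref{ec:virial} gives $\int\chi^3\ell^3\le CbWJ$, where integrals are now over $(z,w)\in Q$, $|y|\le b'$. By H\"older's inequality,
\begin{equation*}
J\le\int\chi\ell\,\Gamma_j\le(CbWJ)^{1/3}\left(\int\Gamma_j^{3/2}\right)^{2/3}.
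\end{equation*}
Thus $J\le C\sqrt{bW}\int\Gamma_j^{3/2}$. Combining this with \eqref{ec:creation} and passing to the same limits proves part 2. \IEEEQEDclosed

\begin{theo}
\label{theo:lower}
Let $\C$ be the slab and $v$ any executable field. Let $k(x,\dot x)\in[0,K]$ be Borel and $(K/V)$-Lipschitz in $\dot x$. Assume that $n\ge3$, or that $n=2$ and $v_1$ does not change sign on some cross-section $\{z=z_0,\ |y|\le2b\}$. If \eqref{ec:smc} keeps in $\C_b$ all solutions from $\X_\parallel$, then
\begin{equation*}
K\ge c_n\,d\,\Lambda^{3/7}.
\end{equation*}
\end{theo}

\textit{Proof.}
Write $v=(v_\parallel,v_n)$ and $\varrho:=\|w-v_\parallel(x)\|\le\|\sigma\|$. The motions of $v$ have acceleration at most $K$ and stay in a slab of width $4b$. Hence $|v_n|\le\sqrt{8Kb}<W$ on $\C_b$, and by continuity $|u_n|\le3KW/\varrho$ near $B$.

Since $n\ge2$, the map $\sigma/\|\sigma\|$ is in $W^{1,1}_{\rm loc}$ as a function of $\dot x$, and
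\begin{equation*}
-\dv_{\dot x}u=\frac{(n-1)k+\sigma^T\nabla_{\dot x}k}{\|\sigma\|}\le\frac{(n-1)K}\varrho+\frac KV.
\end{equation*}
So $\Gamma:=2nK/\varrho+K/V$ satisfies the inequalities in part 2 of Lemma \ref{lem:volume}.

If $n\ge3$, then $w$ has at least two components and $\varrho^{-3/2}$ is locally integrable. Its mean over any $w$-ball of radius $V/4$ is at most $CV^{-3/2}$, whatever $v_\parallel(x)$ is.

If $n=2$, translate and reflect $z$ so that $v_1\ge0$ on the cross-section $z=0$. Suppose that $v_1<-V/4$ at a point of $\C_b$ with $0\le z\le2L$. The motion of $v$ from there keeps $\dot z^2\ge V^2/16-4KL>0$ until it reaches $z=0$, where $v_1\ge0$. This is impossible, so $\varrho\ge V/4$ on $B$.

In both cases the mean of $\Gamma^{3/2}$ over $B$ is at most $C(K/V)^{3/2}$. Lemma \ref{lem:volume} gives $d\le Cb^{3/4}K^{7/4}V^{-3/2}$, which is the claim. \IEEEQEDclosed

Theorems \ref{theo:upper} and \ref{theo:lower} together give the following.

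\begin{cor}
Let $K^*(\C)$ be the infimum of the constant gains for which some executable $v$ makes \eqref{ec:smc} safe. For $n\ge3$ and $\Lambda\ge40$,
\begin{equation*}
c_n\,d\Lambda^{3/7}\le\sup_{\C\ \rm convex}K^*(\C)\le8\,d\Lambda^{3/7}.
\end{equation*}
\end{cor}

Two remarks relate this to \cite{GC}. First, in the slab one of the initial velocities $\pm V\mathbf e_1$ has $\|\sigma\|\ge V$, and the clearance is at most $2b$. The gain of \cite[Prop.~1]{GC} is then at least $d\Lambda/4$, so it is conservative by a factor of order at least $\Lambda^{4/7}$.

Second, for \eqref{ec:sys} that gain is a constant plus a multiple of $\|Dv(x)\dot x\|$. Suppose it is tuned once for all initial states, does not exceed $K$ at speeds up to $V$, and is clipped at $K$ beyond. Then it is $(K/V)$-Lipschitz in $\dot x$, and Theorem \ref{theo:lower} applies to it.

When the input matrix has an uncertainty of fixed size, however, a constant gain must be of the order $V^2/b$ found in \cite{GC}.

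\begin{cor}
\label{cor:matrix}
In Theorem \ref{theo:lower}, let $k\equiv K$ and replace the plant by $\ddot x=(I+\Delta(t))u+\delta(t)$, with $\Delta$ measurable and unknown, and $\|\Delta\|\le\gamma$. Then $K\ge c\,\gamma^{4/3}V^2/b$.
\end{cor}

\textit{Proof.}
Off the manifold, $\Delta u$ can be any vector of norm at most $\gamma K$. On it, $\Delta=\gamma I$ enlarges the Filippov set to the ball of radius $(1+\gamma)K$. The solutions thus include all those of \eqref{ec:sys} with $d+\gamma K$ in place of $d$. Theorem \ref{theo:lower} gives $K\ge c_n(\gamma K)^{4/7}(V^2/b)^{3/7}$. \IEEEQEDclosed

\subsection{General velocity loops}
\label{sec:loops}

One may hope to remove the growth with $\Lambda$ by changing the inner loop, or by allowing references that the plant cannot follow. Consider
\begin{equation}
\label{ec:loop}
u=-\phi(\dot x-v(x)),\qquad\|\phi\|\le K,
\end{equation}
where $\phi$ and $v$ are Borel and $\phi$ is \emph{monotone}, that is, $(\phi(\sigma)-\phi(\sigma'))^T(\sigma-\sigma')\ge0$ for all $\sigma,\sigma'$. This includes unit-vector and componentwise relays, boundary layers, saturated proportional loops, and the barrier-function gain used in \cite{GC} when clipped at $K$. As in any layered design, $\phi$ is fixed before the safe set is known, while $v$ may depend on the set.

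\begin{theo}
\label{theo:loops}
Let $\Lambda\ge27$.
\begin{enumerate}
\item Let Assumption \ref{ass:cbf} hold and $9d\Lambda^{1/3}\le K\le d\Lambda$. Let $\phi(\sigma)=K\sigma/\max\{4V,\|\sigma\|\}$, and let $v$ be \eqref{ec:v} with $\lambda=V/(2b)$. Then \eqref{ec:loop} is safe, and $\|v\|\le2V$ on $\C_b$.
\item For every monotone $\phi$ with $\|\phi\|\le K$, at least half of the unit vectors $\nu$, in surface measure, have the following property. If some $v$ with $\|v\|\le2V$ on $\C_b$ makes \eqref{ec:loop} safe for $\C=\{|\nu^Tx|\le b\}$, then
\begin{equation*}
\frac Kd\ge c_n\begin{cases}\Lambda^{1/3},&n\ge4,\\(\Lambda/\log^2\Lambda)^{1/3},&n=3,\\\Lambda^{1/5},&n=2.\end{cases}
\end{equation*}
\end{enumerate}
\end{theo}

\textit{Proof.}
Choose units such that $K=V=1$, so that $b=1/(d\Lambda)$.

1. The hypothesis reads $729d^2\le b\le1$, and $\lambda_1\ge7/(16b)$. As long as $\|r\|\le b$ and $\|\dot x\|\le2$, we have $\|v\|\le\frac32$ and $\|\sigma\|<4$, so $\ddot x=-\sigma/4+\delta$. Since $d<\frac18$, the speed cannot reach $2$ during this time. Lemma \ref{lem:aim} applies with $g=\frac14$ and $\beta=\frac18$. For $N^2:=\|e\|^2+\frac14\lambda_1\|r\|^2$ it gives
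\begin{equation*}
\tfrac d{dt}\tfrac12N^2\le-\tfrac18N^2+dN,\qquad N(0)\le4d.
\end{equation*}
Thus $N\le8d$ and $\|r\|^2\le256d^2/\lambda_1\le586d^2b<b^2$. So $\|r\|$ never reaches $b$ either.

2. Safety forces $d\le1$, since otherwise a constant disturbance expels the state. If $W>1$, then $1/d>\Lambda/9$ and we are done. Assume $W\le1$.

The mollifications of $\phi$ are monotone, so $\dv\phi$ is a nonnegative measure. By the divergence theorem, it gives mass at most $C\rho^{n-1}$ to every ball of radius $\rho$. Let $m$ be its restriction to $\{\|\sigma\|\le4\}$, and
\begin{equation*}
M(\nu):=\sup_{t\in\R}m\{\sigma:|\nu^T\sigma-t|\le W\}.
\end{equation*}
Use coordinates with $y=\nu^Tx$, and let $\mu=-\dv_{\dot x}u$. For each $x\in\C_b$, the velocities in $B$, shifted by $-v(x)$, lie in $\{\|\sigma\|\le4\}$ and in one of these strips. Hence $\mu(B)/|B|\le CM(\nu)/W$, and part 1 of Lemma \ref{lem:volume} gives
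\begin{equation}
\label{ec:dM}
d\le C\,(W+M(\nu)).
\end{equation}

We bound $M$ by the Fourier method used for projections of measures \cite{Mattila}. Take a Schwartz function $\psi\ge0$ on $\R$, with $\psi\ge1$ on $[-1,1]$ and $\hat\psi$ supported in $[-1,1]$. Integrating $\psi((\nu^T\sigma-t)/W)$ against $m$ and using Fourier inversion,
\begin{equation*}
M(\nu)\le\overline M(\nu):=CW\int_{-1/W}^{1/W}|\hat m(\tau\nu)|\,d\tau.
\end{equation*}
In polar coordinates, the spherical mean of $\overline M$ equals
\begin{equation*}
CW\int_{\|\xi\|\le1/W}|\hat m(\xi)|\,\|\xi\|^{1-n}d\xi.
\end{equation*}
The region $\|\xi\|\le1$ contributes at most $C$ to this integral. For $N\ge1$, comparison with a Gaussian and the bound on the mass of balls give
\begin{equation*}
\int_{\|\xi\|\le N}|\hat m|^2\le CN^n\iint e^{-N^2\|\sigma-\sigma'\|^2/4}\,dm\,dm\le CN.
\end{equation*}
By the Cauchy--Schwarz inequality, the shell $N/2\le\|\xi\|\le N$ contributes at most $CN^{(3-n)/2}$. We sum over dyadic $N\le2/W$ and apply Markov's inequality. For at least half of the directions, chosen independently of $v$, \eqref{ec:dM} becomes
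\begin{equation*}
d\le C\begin{cases}W,&n\ge4,\\W(1+\log(1/W)),&n=3,\\W^{1/2},&n=2.\end{cases}
\end{equation*}
Substituting $W=3(d\Lambda)^{-1/2}$, and using $W\ge\Lambda^{-1/2}$ in the logarithm, finishes the proof. \IEEEQEDclosed

Thus, in every dimension $n\ge2$, no loop of this class stays within a constant factor of the input bound $3d$. Knowing the orientation of the walls changes this. In the slab $\{|y|\le b\}$, the relay $u=-2d\,(w/\|w\|,\ \sign\omega)$ reduces $|\omega|$ at rate at least $d$, and so keeps every recoverable state in $\C$ with $\|u\|<3d$. A bounded velocity reference cannot reproduce this effect through a fixed monotone loop.

\section{Numerical example}
\label{sec:example}

Consider the slab with $n=3$, $V=10$ m/s, $d=0.1$ m/s$^2$ and $b=0.1$ m, so that $\Lambda=10^4$. Let $v_0$ be a constant cruise at $10$ m/s parallel to the walls. The values below come from the formulas above, not from simulation.

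\paragraph{Gains} The gain of \cite{GC} is at least $250$ m/s$^2$ for some recoverable states. Theorem \ref{theo:upper} guarantees safety and exact sliding with $K=42$ m/s$^2$ and $\lambda\approx5.1$ s$^{-1}$. Theorem \ref{theo:loops} guarantees safety, without exact tracking, with $K=20$ m/s$^2$. The constants are not optimized, and the exponents rank the designs only as $\Lambda\to\infty$. Here, for instance, Proposition \ref{propo:nonconvex} already stops the vehicle safely with $10.1$ m/s$^2$.

\paragraph{Origin of the exponents} The following heuristic is not used in the proofs. Let $v_n=-\lambda y$. During the reaching phase $\|\sigma\|$ is of order $V$, so $\ddot y+g(\dot y+\lambda y)=\delta_n$ with $g\approx K/V$. This oscillator is weakly damped, and resonance drives it to an amplitude of about $d\,g^{-3/2}\lambda^{-1/2}$. Executability limits $\lambda$ to order $\sqrt{K/b}$, and setting the amplitude equal to $b$ gives the exponent $3/7$. A reference of speed $V$ allows $\lambda$ of order $V/b$, which gives $1/3$.

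\section{Conclusion}
\label{sec:conclusion}

Designing safety for the simple integrator has a cost in actuator authority that grows as a power of $V^2/(db)$. For constant-gain unit-vector control onto an executable manifold, the worst-case power over convex sets is $3/7$ when $n\ge3$. For fixed monotone loops with references of speed at most $2V$, it is $1/3$ when $n\ge3$, up to a logarithm for $n=3$.

The planar case is only partly settled. Theorem \ref{theo:lower} excludes fields with two-way traffic through every cross-section, and Theorem \ref{theo:loops} leaves a gap between $1/5$ and $1/3$. Their lower bounds also do not cover acceleration feedforward, gains retuned for each initial state, or dynamic loops such as super-twisting. Whether a dynamic velocity loop can remove the cost without knowing the safe set remains open.

\end{document}
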